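\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}

\title{A short proof of an exponential inequality\\ of Fan, Grama and Liu}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Grama and Liu bounded the probability that, at some time $k\le n$, a
supermartingale is large while its squared variation and a predictable sum
$V_0+\dots+V_{k-1}$ are small. Their assumption on the differences is
$\E(e^{\lambda\xi_i-g\xi_i^2}\,|\,\F_{i-1})\le 1+fV_{i-1}$, with $\lambda>0$
and $f,g,V_{i-1}\ge0$. We give a short proof of their theorem, including its
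sharper bound depending on $n$. The proof uses only the inequality
$y\le e^{y-1}$ and the basic rules of conditional expectation. It involves no
change of measure, stopping time or normalizing product, and it calls on
neither Ville's nor Jensen's inequality.
\end{abstract}

\section{Introduction}

Let $\{\emptyset,\Omega\}=\F_0\subseteq\dots\subseteq\F_n$ be a filtration on
a probability space $(\Omega,\F,\P)$. For $i=1,\dots,n$, let $\xi_i$ be a real
$\F_i$-measurable random variable, and let $V_{i-1}$ be a non-negative
$\F_{i-1}$-measurable one. Put
\begin{equation}\label{sums}
S_k=\sum_{i=1}^k\xi_i,\qquad [S]_k=\sum_{i=1}^k\xi_i^2,\qquad
W_k=\sum_{i=1}^kV_{i-1},\qquad k=0,\dots,n,
\end{equation}
where empty sums are zero. In the main case of interest the $\xi_i$ are
supermartingale differences, that is, $\E(\xi_i|\F_{i-1})\le0$. Tail bounds
for $S_k$ that are uniform in $k$ are commonly derived from the following
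result of Ville \cite{V39}.

\begin{theoremA}
If $(M_k,\F_k)_{k=0,\dots,n}$ is a non-negative supermartingale with $M_0=1$,
then $\P(\max_{k\le n}M_k\ge t)\le 1/t$ for all $t>1$.
\end{theoremA}

Freedman \cite{F75} used exponential supermartingales to treat martingales
with bounded differences, under a constraint on the sum of the conditional
variances. Fan, Grama and Liu \cite[Theorem 2.1]{FGL15} found a general
inequality of this type. They assume that, for some $\lambda>0$ and some
numbers $f=f(\lambda)\ge0$ and $g=g(\lambda)\ge0$,
\begin{equation}\label{cond}
\E\big(\exp\{\lambda\xi_i-g\xi_i^2\}\,\big|\,\F_{i-1}\big)\le 1+fV_{i-1},
\qquad i=1,\dots,n,
\end{equation}
and they conclude that, for all $x,v,w>0$,
\begin{equation}\label{intro}
\P\big(S_k\ge x,\ [S]_k\le v^2\text{ and }W_k\le w\text{ for some }k\in[1,n]\big)
\le e^{-\lambda x+gv^2}\Big(1+\frac{fw}{n}\Big)^n .
\end{equation}
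Their proof follows the method of \cite{FGL12}. It stops an exponential
martingale and takes the stopped value as the density of a new probability
measure. It then bounds the cumulant process by Jensen's inequality, and it
ends with the monotonicity of $k\log(1+fw/k)$ in $k$.

The change of measure can be replaced by Theorem A. Howard, Ramdas, McAuliffe
and Sekhon \cite{HRMS20} develop this approach systematically; see their
Section 2.3, and their Appendix D for a more general version. For
\eqref{intro} it runs as follows. The process
\begin{equation}\label{known}
M_k=\frac{\exp\{\lambda S_k-g[S]_k\}}{\prod_{i=1}^k(1+fV_{i-1})},
\end{equation}
normalized as in Robbins and Siegmund \cite{RS71}, is a supermartingale. Apply
the arithmetic--geometric mean (AM--GM) inequality to the $k$ factors of the
denominator together with $n-k$ ones. This bounds the denominator by
$(1+fw/n)^n$ on $\{W_k\le w\}$, and Theorem A gives \eqref{intro}. We regard
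this argument as known, and it is the simplest earlier one that we are aware
of. It is brief because the work is done by the two quoted inequalities, each
of which can be recovered from \eqref{intro}; see Proposition \ref{prop}.

In this note we prove \eqref{intro} directly. The constraint $W_k\le w$ is put
in the exponent with a multiplier of its own, like the constraints on $S_k$
and $[S]_k$. The multiplier $f$ gives the familiar factor $e^{fw}$. The smaller
multiplier $nf/(n+fw)$ costs a deterministic factor at each step and gives
exactly $(1+fw/n)^n$. So there is no random product to estimate, and the bound
depending on $n$ comes from the same computation as the bound free of $n$. The
union over $k$ is then handled by a one-line recursion for conditional
probabilities. The table lists what each proof needs in addition to conditional
expectations and the inequality $y\le e^{y-1}$. All three proofs use these two
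tools, the earlier ones needing the latter to reach the factor $e^{fw}$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.3cm}p{6.3cm}p{4.9cm}}
\hline
Proof & For the union over $k$ & For the factor $(1+fw/n)^n$\\
\hline
In \cite{FGL15} & stopping time, optional stopping, change of measure
 & Jensen's inequality, monotonicity of $k\log(1+fw/k)$\\
Via \eqref{known} & Theorem A (usually proved by a stopping time, optional
 stopping and Markov's inequality) & AM--GM inequality in $n$ variables\\
Section \ref{sec3} & the recursion \eqref{step} & nothing further\\
\hline
\end{tabular}
\end{center}

Both of our devices are classical. Using $y\le e^{y-1}$ after a rescaling is
the idea of P\'olya's proof of the AM--GM inequality; see
\cite[Chapter 2]{St04}. The recursion is the backward induction of optimal
stopping and gambling theory \cite{Sn52,DS65}, and it can also be used to prove
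Theorem A. Enlarging an event of Freedman's type to the crossing of a linear
boundary is a central theme of \cite{HRMS20}. The contribution here is the
combination of these ideas into a complete proof of \eqref{intro} with fewer
steps and tools. We claim no new inequality.

Section \ref{sec2} contains the statements. The main proof is in
Section \ref{sec3}. Section \ref{sec4} proves Proposition \ref{prop}, which
serves only for the comparison above.

\section{Main results}\label{sec2}

The following is Theorem 2.1 of \cite{FGL15}, with both of its bounds.

\begin{theorem}\label{main}
In the setting of \eqref{sums}, suppose that \eqref{cond} holds for some
$\lambda>0$ and $f,g\ge0$. Then, for all $x,v,w>0$,
\begin{align}
&\P\big(S_k\ge x,\ [S]_k\le v^2\text{ and }W_k\le w\text{ for some }k\in[1,n]\big)
\notag\\
&\qquad\le\exp\Big\{-\lambda x+gv^2+n\log\Big(1+\frac{fw}{n}\Big)\Big\}\label{b1}\\
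&\qquad\le\exp\{-\lambda x+gv^2+fw\}.\label{b2}
\end{align}
\end{theorem}

In \cite{FGL15} the $\xi_i$ are supermartingale differences throughout. That
assumption is not needed here, and it is not used in the original proof either.

\begin{remark}\label{rem}
The same argument gives the other general result of \cite{FGL15}, Theorem 2.6
there. In the setting of \eqref{sums}, suppose that
$\E(e^{\lambda\xi_i}|\F_{i-1})\le e^{fV_{i-1}}$ for some $\lambda>0$, $f\ge0$
and all $i\in[1,n]$. Then, for all $x,w>0$,
\[
\P\big(S_k\ge x\text{ and }W_k\le w\text{ for some }k\in[1,n]\big)
\le\exp\{-\lambda x+fw\}.
\]
\end{remark}

The next statement explains why we do not quote Theorem A or the AM--GM
inequality: each of them is part of what has to be proved.

\begin{proposition}\label{prop}
Inequality \eqref{b1}, even when restricted to supermartingale differences,
to $\lambda=1$ and to $g=0$, has the following limiting cases:
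\begin{itemize}
\item[(i)] Theorem A, obtained with $f=0$;
\item[(ii)] the AM--GM inequality for $n$ positive numbers, obtained with
$f=1$ and independent differences.
\end{itemize}
\end{proposition}

\section{Proof of Theorem \ref{main}}\label{sec3}

Every conditional expectation in this section is that of a non-negative random
variable, so no integrability has to be checked. Relations between random
variables hold almost surely.

\begin{proof}[Proof of Theorem \ref{main}]
Put $s=n/(n+fw)$ and $K=e^{s-1}/s$. The inequality $y\le e^{y-1}$ at
$y=s(1+u)$ reads
\begin{equation}\label{tangent}
1+u\le Ke^{su},\qquad u\in\mathbf{R},
\end{equation}
and $u=0$ shows that $K\ge1$. For $k=0,\dots,n$, let
$A_k=\{S_k\ge x,\ [S]_k\le v^2,\ W_k\le w\}$ and
\[
X_k=K^{n-k}\exp\big\{\lambda(S_k-x)+g(v^2-[S]_k)+sf(w-W_k)\big\}.
\]
On $A_k$ the three terms of the exponent are non-negative, so
$X_k\ge\mathbf{1}_{A_k}$. By \eqref{cond} and \eqref{tangent},
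\[
\E(X_{k+1}|\F_k)\le X_k\,\frac{1+fV_k}{Ke^{sfV_k}}\le X_k,\qquad k<n .
\]

Let $B_k=A_k\cup\dots\cup A_n$. We claim that $\P(B_k|\F_k)\le X_k$ for all
$k$. For $k=n$ this says $\mathbf{1}_{A_n}\le X_n$. If it holds for $k+1$, then
\begin{equation}\label{step}
\P(B_k|\F_k)=\max\big\{\mathbf{1}_{A_k},\,\P(B_{k+1}|\F_k)\big\}
\le\max\big\{\mathbf{1}_{A_k},\,\E(X_{k+1}|\F_k)\big\}\le X_k .
\end{equation}
Here the equality holds because $A_k\in\F_k$: both sides equal $1$ on $A_k$,
and $\P(B_{k+1}|\F_k)$ off $A_k$.

Taking $k=0$ and using $s(n+fw)=n$, we get
\[
\P(A_1\cup\dots\cup A_n)\le X_0
=e^{-\lambda x+gv^2}\,s^{-n}e^{s(n+fw)-n}
=e^{-\lambda x+gv^2}\Big(1+\frac{fw}{n}\Big)^n .
\]
This is \eqref{b1}, and \eqref{b2} follows from $1+fw/n\le e^{fw/n}$.
\end{proof}

The value of $s$ need not be guessed. Every $s>0$ gives the bound $X_0$, whose
logarithm is $-\lambda x+gv^2+s(n+fw)-n-n\log s$. The choice $s=1$ yields
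\eqref{b2}, and the minimizer $s=n/(n+fw)$ yields \eqref{b1}.

\begin{proof}[Proof of Remark \ref{rem}]
Take $A_k=\{S_k\ge x,\ W_k\le w\}$ and $X_k=\exp\{\lambda(S_k-x)+f(w-W_k)\}$.
Then $X_k\ge\mathbf{1}_{A_k}$, and the assumption gives
$\E(X_{k+1}|\F_k)\le X_k$. The recursion \eqref{step} therefore shows that
$\P(A_1\cup\dots\cup A_n)\le X_0=e^{-\lambda x+fw}$.
\end{proof}

\section{Proof of Proposition \ref{prop}}\label{sec4}

In both parts, $\lambda=1$ and $g=0$.

\begin{proof}[Proof of (i)]
Let $M$ and $t$ be as in Theorem A. For $\delta>0$, set
\[
\xi_i=\log(M_i+\delta)-\log(M_{i-1}+\delta).
\]
These variables are integrable, since
$\log\delta\le\log(M_i+\delta)\le M_i+\delta$. They satisfy
$\E(e^{\xi_i}|\F_{i-1})\le1$, and hence $\E(\xi_i|\F_{i-1})\le0$, because
$\xi_i\le e^{\xi_i}-1$. Apply \eqref{b1} with $f=0$, $V_{i-1}=0$ and
$x=\log\frac{t+\delta}{1+\delta}>0$, and let $v\to\infty$. The result is
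\[
\P\Big(\max_{k\le n}M_k\ge t\Big)\le\frac{1+\delta}{t+\delta}.
\]
Letting $\delta\to0$ gives Theorem A.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $a_1,\dots,a_n>0$. By homogeneity we may assume that all $a_i>1$. For
$\delta\in(0,1)$, take independent variables $\xi_i$, with their natural
filtration, such that $e^{\xi_i}$ equals $(2-\delta)a_i$ or $\delta a_i$, each
with probability $1/2$. Then $\E e^{\xi_i}=a_i$ and, for all small $\delta$,
\[
\E\xi_i=\log a_i+\tfrac12\log\big(\delta(2-\delta)\big)\le0 .
\]
Thus the $\xi_i$ are supermartingale differences satisfying \eqref{cond} with
$f=1$ and $V_{i-1}=a_i-1$. Choose $w=\sum_{i=1}^n(a_i-1)$ and
$x=\sum_{i=1}^n\log((2-\delta)a_i)$, and choose $v$ so large that
$[S]_n\le v^2$ always holds. Since $S_n=x$ with probability $2^{-n}$,
inequality \eqref{b1} gives
\[
\Big(1-\frac{\delta}{2}\Big)^n\prod_{i=1}^na_i=2^{-n}e^{x}
\le\Big(1+\frac wn\Big)^n=\Big(\frac1n\sum_{i=1}^na_i\Big)^n .
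\]
Letting $\delta\to0$ gives the AM--GM inequality.
\end{proof}

\end{document}
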